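# Exponential Stabilization of a Shock in the ARZ Traffic Model: *A Short Proof with a Corrected Decay Rate*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Diagne, Shang and Yu gave gain conditions, depending on a parameter $\gamma>0$, under which a static boundary feedback is stated to stabilize a shock of the Aw–Rascle–Zhang (ARZ) model locally in $H^2$ at rate $\gamma/4$. For a $C^3$ pressure, and with misprints in those conditions corrected, we prove existence, uniqueness and exponential decay by a single contraction, without a Lyapunov functional. The rate $\gamma/4$ holds if an explicit determinant has no zero in $\operatorname{Re}s\ge-\gamma/4$, which is automatic for $\gamma$ below an explicit threshold. It fails if there is a zero in $\operatorname{Re}s>-\gamma/4$. The second case occurs, so the original statement is false for large $\gamma$. In fact, the rates attainable by this class of feedbacks are bounded.

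## I. INTRODUCTION

The ARZ model [1], [2] describes the density $\rho$ and the generalized momentum $z$ of traffic by

$$
\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_tz+\partial_x(zv)=0,\qquad v=\frac z\rho-p(\rho),\tag{1}
$$

where $v$ is the velocity and $p$ the pressure. The upstream end of a queue is a shock of (1), and one would like to hold it in place by acting at the two ends of the road.

Bastin, Coron, Hayat and Shang treated this kind of problem for the Burgers equation [3] and for hydraulic jumps [4]. They map both sides of the shock to a fixed interval and add shock-dependent terms to a Lyapunov functional. For traffic, [5] gives matrix inequalities for a linear pressure, and [6] applies backstepping to a first-order model. The closest work is that of Cao, Diagne, Shang and Yu [7], who adapt [3], [4] to (1). Their argument uses six functionals, a norm equivalence, a density argument and a separate well-posedness lemma. We know of no other proof.

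We work instead with the boundary traces as functions of time. Firstly, a short Cauchy–Schwarz computation locates the characteristic roots. Secondly, for frozen speeds, the Laplace transform bounds the traces and a small-gain inequality bounds their derivatives. Thirdly, a contraction on the speeds gives the global solution together with its decay. No well-posedness theorem is imported.

Several ingredients have earlier sources. The passage to a fixed domain follows [3], [4], [7]. Estimating traces through delay equations is the method of Coron and Nguyen [8], and the small-gain inequality is a weighted form of the dissipativity condition of [9]. Faye and Rodrigues [10] combine a low-order linear estimate with damping of derivatives to treat shocks on the whole line.

**We do not prove [7, Theorem 1] as stated, because its decay rate is false in general.** We prove exponential stability for every $\gamma$ and all gains satisfying its conditions, read as in Remark 1. We also decide when the rate $\gamma/4$ holds, except when the rightmost characteristic root lies exactly on $\operatorname{Re}s=-\gamma/4$.

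Section II states the results. Sections III and IV contain the whole stability proof. Section V gives the obstruction to fast decay and a counterexample, and Section VI concludes.

## II. PROBLEM STATEMENT

Let $p(0)=0$, $p'>0$, and let $\rho p(\rho)$ be strictly convex. Put $w=z/\rho$. On the road $[0,L]$, the steady state consists of positive constants $(\rho_f^*,z_f^*)$ to the left of $x_s^*\in(0,L)$ and $(\rho_c^*,z_c^*)$ to the right. We have $\rho_f^*<\rho_c^*$, and the two states share the value $w^*$ of $w$ and the flux $\rho v$. We assume that $p$ is $C^3$ near both densities, and write $p_f'=p'(\rho_f^*)$, $p_c'=p'(\rho_c^*)$.

The flow is free upstream and congested downstream, which means that

$$
\lambda_1=v_f^*-\rho_f^*p_f',\quad \lambda_2=v_f^*,\quad \lambda_3=\rho_c^*p_c'-v_c^*,\quad\lambda_4=v_c^*
$$

are positive. Near this state the jump $[v]$ across the shock $x_s(t)$ is nonzero, so the Rankine–Hugoniot conditions reduce to

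$$
[w]=0,\qquad \dot x_s=[\rho v]/[\rho].\tag{2}
$$

The feedback of [7] is

$$
\begin{pmatrix}\rho(t,0)-\rho_f^*\\ z(t,0)-z_f^*\\ z(t,L)-z_c^*+G_4(\rho(t,L)-\rho_c^*)\end{pmatrix}
=G\begin{pmatrix}z(t,x_s^-)-z_f^*\\ z(t,x_s^+)-z_c^*\\ \rho(t,x_s^-)-\rho_f^*\\ x_s-x_s^*\end{pmatrix},\tag{3}
$$

where $G$ and $G_4$ are $C^2$ and vanish at the origin. Initial data are *compatible* if (3), $[w]=0$ and their first time derivatives hold at $t=0$, the derivatives being computed from (1)–(2).

**Definition 1.** Let $\mathcal N(t)$ be the sum of $|x_s(t)-x_s^*|$ and the $H^2$ norms of $(\rho-\rho_f^*,z-z_f^*)$ on $(0,x_s(t))$ and of $(\rho-\rho_c^*,z-z_c^*)$ on $(x_s(t),L)$. The steady state is *locally exponentially stable in $H^2$ with rate $\omega>0$* if there are $\delta^*,C^*>0$ with the following property. For compatible data with $\mathcal N(0)\le\delta^*$ and every $T>0$, the system (1)–(3) has a unique solution on $[0,T]$ with $x_s\in C^1$ and $(\rho,z)$ continuous in time into $H^2$ on each side of the shock, and

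$$\mathcal N(t)\le C^*e^{-\omega t}\mathcal N(0).$$

The transit times are $\tau_i=x_s^*/\lambda_i$ for $i=1,2$ and $\tau_i=(L-x_s^*)/\lambda_i$ for $i=3,4$. Set

$$
\tilde\lambda_1=\tilde\lambda_3=w^*,\quad\tilde\lambda_2=w^*+\rho_f^*p_f',\quad\tilde\lambda_4=w^*+\rho_c^*p_c',\quad R=\frac{\tilde\lambda_4p_f'}{\tilde\lambda_2p_c'} .
$$

Unless stated otherwise, the outlet is non-reflecting:

$$G_4'(0)=-\tilde\lambda_4.\tag{4}$$

Define a row vector $\ell$ and gains $K\in\mathbb R^{3\times3}$, $b\in\mathbb R^3$ by

$$
\ell=(L_1,L_2,L_3)=\frac{-1}{\rho_c^*-\rho_f^*}\Big(\frac{\lambda_1}{\tilde\lambda_1},\ \frac{\lambda_2}{\tilde\lambda_2}-R\frac{\lambda_4}{\tilde\lambda_4},\ \frac{\lambda_3}{\tilde\lambda_3}\Big),\tag{5}
$$

$$
(K\ \ b)=\begin{pmatrix}1/\tilde\lambda_1&1/\tilde\lambda_2&0\\1&1&0\\0&0&1-\tilde\lambda_4/\tilde\lambda_3\end{pmatrix}^{-1}G'(0)
\begin{pmatrix}1&1&0&0\\0&R&1&0\\1/\tilde\lambda_1&1/\tilde\lambda_2&0&0\\0&0&0&1\end{pmatrix}.\tag{6}
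$$

With indices running over $1,2,3$, put

$$a_i=-b_iL_i,\quad d_i=-L_i/b_i,\quad S=\sum a_i,\quad A=\sum a_i(e^{\gamma\tau_i}-1),\quad Y=\sum e^{-\gamma\tau_i}.$$

The conditions of [7] are

$$
\frac\gamma3e^{-\gamma\tau_i}<a_i<\frac{\gamma}{3(e^{\gamma\tau_i}-1)},\tag{7}
$$

$$
\operatorname{diag}(d_i)-K^\top\operatorname{diag}(d_ie^{\gamma\tau_i})K-\frac{2AY}{\gamma^2}\operatorname{diag}(L_i^2e^{\gamma\tau_i})\quad\text{is positive definite}.\tag{8}
$$

Finally, with $E(s)=\operatorname{diag}(e^{-s\tau_i})_{i\le3}$, let

$$
\Delta(s)=\det\begin{pmatrix}I-E(s)K&-E(s)b\\-\ell&s\end{pmatrix}.\tag{9}
$$

**Theorem 1.** *Let $\gamma>0$. Assume (4), (8) and $a_1,a_2,a_3>0$, which is weaker than (7).*

*(i) If $0<\omega\le\gamma/2$ and $\Delta$ has no zero in $\operatorname{Re}s\ge-\omega$, the steady state is locally exponentially stable in $H^2$ with rate $\omega$.*

*(ii) This always applies to $\omega=\min\{\gamma/4,S/2\}$. Under (7), this minimum is $\gamma/4$ whenever $Y\ge3/2$, in particular when $\gamma\max_{i\le3}\tau_i\le\ln2$.*

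**Theorem 2.** *Let $G$ be arbitrary, and instead of (4) assume only $G_4'(0)\ne-\tilde\lambda_3$, with $\Delta$ then given by (13) below. If the steady state is locally exponentially stable in $H^2$ with rate $\omega$, then $\Delta$ has no zero in $\operatorname{Re}s>-\omega$, and $\omega\le30/\min_{i\le4}\tau_i$.*

**Remark 1** (Relation to the printed hypotheses). We depart from the text of [7] in three ways. Each time we adopt what the proof there uses.

- *Pressure.* The text assumes $p\in C^2$, but the proof takes the coefficients, which contain $p'$, to be $C^2$. Some third derivative is unavoidable. Where $w\equiv w^*$, one has $1/\rho_x=1/\rho_x^0-t(\rho p)''$ along characteristics. For locally affine, nonconstant $\rho^0$, the solution therefore stays in $H^2$ only if $(\rho p)''$ is locally $H^1$.
- *Linearization.* The text has $-\lambda_4$ in (4), but the proof uses the absence of reflection, which requires $-\tilde\lambda_4$. Formula (6) is the Jacobian required in [7, (47)]. It corrects signs in two matrix entries used in [7, (15)–(16)].
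- *Gain conditions.* The formulas [7, (18)–(20)] contain slips in indices and signs. Up to a positive factor, (8) is the matrix obtained in that proof from [7, (49), (51), (52)], and written out for diagonal $K$ in [7, Remark 2].

The bound on $\omega$ in Theorem 2 covers every $G$ and also the printed slope, since $\lambda_4<\tilde\lambda_3$. The failure of arbitrarily fast decay thus does not depend on how the misprints are read.

## III. WELL-POSEDNESS OF THE SYSTEM WITH FROZEN SPEEDS

For $C^1$ solutions, (1) is equivalent to $v_t+(v-\rho p')v_x=0$ and $w_t+vw_x=0$. We parametrize each wave family by $y\in[0,1]$, starting from the end where it enters:

$$X_1=X_2=yx_s,\qquad X_3=L-y(L-x_s),\qquad X_4=x_s+y(L-x_s).$$

The new unknowns are $\xi=x_s-x_s^*$ and

$$
\begin{aligned}
u_1&=-\tilde\lambda_1\,(v(t,X_1)-v_f^*)/p_f', & u_2&=\tilde\lambda_2\,(w(t,X_2)-w^*)/p_f',\\
u_3&=-\tilde\lambda_3\,(v(t,X_3)-v_c^*)/p_c', & u_4&=\tilde\lambda_4\,(w(t,X_4)-w^*)/p_c'.
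\end{aligned}
$$

The map $(\rho,z)\mapsto(v,w)$ is a local $C^3$ diffeomorphism, so $\mathcal N$ and $\|u\|_{H^2(0,1)}+|\xi|$ are comparable when small. To first order, $u_i$ contributes $u_i/\tilde\lambda_i$ to $\rho$ and $u_i$ to $z$. It contributes $\pm\lambda_iu_i/\tilde\lambda_i$ to $\rho v$, with the minus sign only for $i=3$.

Write $g=u(\cdot,0)$ for the incoming traces and $h=u(\cdot,1)$ for the outgoing ones. The condition $[w]=0$ is exactly $g_4=Rh_2$. The left side of the last row of (3) has linear part

$$(1+G_4'(0)/\tilde\lambda_3)\,g_3+(1+G_4'(0)/\tilde\lambda_4)\,h_4 .$$

If $G_4'(0)\neq-\tilde\lambda_3$, the implicit function theorem shows that, near the steady state, (1)–(3) is equivalent to

$$
\partial_yu_i+m_i\,\partial_tu_i=0,\qquad g=B(h,\xi),\qquad\dot\xi=\Phi(h),\tag{10}
$$

$$
m(t,y)=M\big(y,u(t,y),u(t,1-y),h(t),\xi(t)\big).\tag{11}
$$

Here $m_i=\partial_yX_i/(\Lambda_i-\partial_tX_i)$, where $\Lambda_i$ is the speed of the $i$th family. The maps $B,\Phi,M$ are $C^2$, and $M(y,0)=\tau:=(\tau_1,\dots,\tau_4)$. We cut off $B$ and $\Phi$ away from the origin, so that they are globally defined with compact support, and write

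$$
B=\mathbf Kh+\mathbf b\xi+n(h,\xi),\qquad\Phi=\boldsymbol\ell h+n_0(h),\tag{12}
$$

where $n,n_0$ and their first derivatives vanish at $0$. The first-order formulas give $\boldsymbol\ell=(\ell,0)$ and, under (4),

$$\mathbf K=\begin{pmatrix}K&0\\(0,R,0)&0\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}b\\0\end{pmatrix}.$$

With $\mathbf E(s)=\operatorname{diag}(e^{-s\tau_i})_{i\le4}$, set

$$
D(s)=\begin{pmatrix}I-\mathbf E(s)\mathbf K&-\mathbf E(s)\mathbf b\\-\boldsymbol\ell&s\end{pmatrix},\qquad\Delta=\det D.\tag{13}
$$

Under (4), expansion along the fourth column recovers (9).

Fix $\omega>0$. For functions of $t\in(0,T)$, let

$$\|f\|=\|e^{\omega t}f\|_{L^2(0,T)},\qquad\|f\|_2=\|f\|+\|f'\|+\|f''\|.$$

Integrating the derivatives of $e^{2\omega t}|f|^2$ and $e^{2\omega t}|f'|^2$ gives

$$
e^{\omega t}\big(|f(t)|+|f'(t)|\big)\le|f(0)|+|f'(0)|+C\|f\|_2.\tag{14}
$$

When $T=\infty$, the values at $0$ can be omitted by Sobolev's inequality.

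Fix compatible data $(u^0,\xi^0)$ and put $\varepsilon=\|u^0\|_{H^2}+|\xi^0|$. Let $m^0$ be the value of (11) at $t=0$, so that $\|m^0-\tau\|_{C^1}\le C\varepsilon$. We now drop (11) and solve (10) for a given $m$ in

$$
\mathcal C=\Big\{m\in C^0([0,\infty)\times[0,1];\mathbb R^4):\ m(0,\cdot)=m^0,\ \ \sup_y\|m(\cdot,y)-\tau\|_2\le\delta\ \text{ for }T=\infty\Big\}.
$$

Throughout, $\varepsilon\le\delta$ are small, and $C$ does not depend on $T,\delta,\varepsilon$ or $m$. In particular $m_i\ge\tau_*:=\frac12\min_j\tau_j$. The first lemma concerns one component, whose index we omit.

**Lemma 1.** *Let $g\in H^2(0,T)$ satisfy $g(0)=u^0(0)$ and $m^0(0)g'(0)=-u^0_y(0)$. Then $u_y+mu_t=0$ has a unique $C^1$ solution with $u(0,\cdot)=u^0$ and $u(\cdot,0)=g$. For $k=0,1,2$ and $y\in[0,1]$,*

$$
\|\partial_t^ku(\cdot,y)\|\le e^{\omega\tau}\|g^{(k)}\|+C\delta\|g\|_2+C\varepsilon.\tag{15}
$$

*If also $m\in C^1$ and $|m_y|\le1$, then $u\in C^0([0,T];H^2(0,1))$ and*

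$$
e^{\omega t}\|u(t,\cdot)\|_{H^2}\le C(\|g\|_2+\varepsilon).\tag{16}
$$

*Proof.* The derivative $m_t$ is jointly continuous, because $H^2$ embeds compactly in $C^1$ on bounded intervals. Extend $m$ to $t<0$ by $3m(-t,y)-2m(-2t,y)$. Then

$$|m-\tau|+|m_t|+\|m_{tt}(\cdot,y)\|_{L^2(\mathbb R)}\le C\delta .$$

Let $\Theta(\zeta;t,y)$ solve $\partial_\zeta\Theta=m(\Theta,\zeta)$ with $\Theta=t$ at $\zeta=y$. It is $C^1$, with $\Theta_t=1+O(\delta)$ and $\Theta_y=-m(t,y)\Theta_t$. The entry time $\theta=\Theta(0;t,y)\le t$ satisfies

$$\theta=t-\tau y+O(\delta),\qquad\theta_t=e^{-Q},\qquad Q=\int_0^ym_t(\Theta,\zeta)\,d\zeta .$$

On each line $y=\text{const}$, respectively $t=\text{const}$, the weak derivative of $Q$ is

$$Q_t=J:=\int_0^ym_{tt}(\Theta,\zeta)\,\Theta_t\,d\zeta,\qquad Q_y=m_t-mJ .$$

For fixed $\zeta$, both $t\mapsto\Theta$ and $y\mapsto\Theta$ are uniformly bi-Lipschitz. Minkowski's inequality therefore gives

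$$\|J(\cdot,y)\|_{L^2(\mathbb R)}+\|J(t,\cdot)\|_{L^2(0,1)}\le C\delta .$$

In particular $\theta(0,\cdot)$, whose derivative is $-m^0e^{-Q}$, is a diffeomorphism onto $[\theta(0,1),0]$ that is bounded in $H^2$. Setting $g(\theta(0,y))=u^0(y)$ extends $g$ to that interval, with $H^2$ norm at most $C\varepsilon$ there. The two conditions at $0$ make the extended function $H^2$ across $0$.

Solutions are constant along characteristics, so

$$
u=g(\theta),\qquad u_t=g'(\theta)\theta_t,\qquad u_{tt}=g''(\theta)\theta_t^2-g'(\theta)\theta_tJ.\tag{17}
$$

We have $e^{\omega t}\le(1+C\delta)e^{\omega\tau}e^{\omega\theta}$, and (14) gives $e^{\omega t}|g'(\theta)|\le C(\|g\|_2+\varepsilon)$. Use this bound for the term containing $J$, and the substitution $t\mapsto\theta$ for the other terms. This proves (15).

If $m\in C^1$, differentiating $u_y=-mg'(\theta)e^{-Q}$ gives $u_{yy}=m^2u_{tt}+(mm_t-m_y)u_t$, with $u_t,u_{tt}$ as in (17). The substitution $y\mapsto\theta$ now proves (16). Finally, $t\mapsto f(\Theta(\zeta;t,\cdot))$ is continuous into $L^2(0,1)$ for $f\in C_c(\mathbb R)$, and hence for every $f\in L^2(\mathbb R)$. With dominated convergence in $\zeta$, this shows that $u_{yy}$ is continuous in time into $L^2$. ∎

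Write $|f|_\mu=\sup e^{-\mu t}|f|$, the supremum being over $t\le T$ and all $y$.

**Lemma 2.** *For $m\in\mathcal C$, the system (10) with data $(u^0,\xi^0)$ has a unique global $C^1$ solution, and $g,h,\xi\in H^2(0,T)$ for every finite $T$. There is a fixed $\mu\ge1$ such that, if $(\tilde u,\tilde\xi)$ is a $C^1$ solution of (10) on $[0,T]$ with the same data and any continuous coefficients $\tilde m_i\ge\tau_*$, then*

$$
|\tilde u-u|_\mu+|\tilde\xi-\xi|_\mu\le C\,\big(\sup|u_t|\big)\,|\tilde m-m|_\mu.\tag{18}
$$

*Proof.* By (17), $u^0$ and $g|_{[0,T]}$ determine $h\in H^2(0,T+\tau_*)$. The last two equations of (10) then determine $\xi$ and $g$ in $H^2(0,T+\tau_*)$. Start at $T=0$ and repeat. Since $m(0,\cdot)=m^0$, the conditions at $0$ in Lemma 1 are exactly the compatibility conditions.

The difference $U=\tilde u-u$ vanishes at $t=0$ and satisfies $\partial_yU_i+\tilde m_i\partial_tU_i=(m_i-\tilde m_i)\partial_tu_i$. Put $\sigma=(\sup|u_t|)|\tilde m-m|_\mu$. Integration along characteristics gives

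$$|U|_\mu\le C|U(\cdot,0)|_\mu+C\sigma,\qquad|U(\cdot,1)|_\mu\le Ce^{-\mu\tau_*}|U(\cdot,0)|_\mu+C\sigma .$$

Since $B$ and $\Phi$ are Lipschitz, $|\tilde\xi-\xi|_\mu+|U(\cdot,0)|_\mu\le C|U(\cdot,1)|_\mu$. These constants do not depend on $\mu\ge1$, so a large $\mu$ yields (18). ∎

## IV. THE EXPONENTIAL STABILITY OF THE STEADY STATE IN $H^2$ NORM

Assume the hypotheses of Theorem 1. By Cauchy–Schwarz, $|\ell h|^2\le Y\sum L_i^2e^{\gamma\tau_i}|h_i|^2$. Hence (8) implies

$$
\sum_{i=1}^3d_ie^{\gamma\tau_i}|(Kh)_i|^2+\frac{2A}{\gamma^2}|\ell h|^2<\sum_{i=1}^3d_i|h_i|^2,\qquad h\in\mathbb C^3\setminus\{0\}.\tag{19}
$$

This is the only consequence of (8) that we use. Give $\mathbb C^4$ the norm $|h|^2=\sum_{i\le4}d_i|h_i|^2$, with $d_4>0$ small. Since $(\mathbf Kh)_4=Rh_2$, (19) provides $q<1$ such that

$$
|\mathbf E(s)\mathbf Kh|\le q|h|\qquad\text{for }\operatorname{Re}s\ge-\gamma/2.\tag{20}
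$$

**Lemma 3.** *Every zero of $\Delta$ with $\operatorname{Re}s\ge-\gamma/4$ satisfies $\operatorname{Re}s<-S/2$.*

*Proof.* Let $(h,\xi)$ be a nonzero null vector of the matrix in (9). If $\xi=0$, then $h=E(s)Kh$, which contradicts (19). So we may take $\xi=1$, and then $h\ne0$ because $b\neq0$. Write $h_i=b_i(1+\eta_i)$ and $(Kh)_i=b_i\kappa_i$. The equations become

$$\eta_i=e^{-s\tau_i}\kappa_i+(e^{-s\tau_i}-1),\qquad s=\ell h=-\sum a_i(1+\eta_i).$$

Fix $i$ and put $\beta=e^{\gamma\tau_i/4}$. Since $|e^{-s\tau_i}-1|\le|s|\int_0^{\tau_i}e^{\gamma t/4}dt$, we have $|\eta_i|\le\beta|\kappa_i|+\frac4\gamma(\beta-1)|s|$. By Cauchy–Schwarz,

$$
|\eta_i|^2\le\Big(\frac1{\beta^2}+\frac{8(\beta-1)^2}{\beta^4-1}\Big)\Big(e^{\gamma\tau_i}|\kappa_i|^2+\frac2{\gamma^2}(e^{\gamma\tau_i}-1)|s|^2\Big).
$$

The first factor is at most $1$, because $8\beta^2\le(\beta+1)^2(\beta^2+1)$. Multiply by $a_i=d_ib_i^2$, sum, and apply (19):

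$$\sum a_i|\eta_i|^2<\sum a_i|1+\eta_i|^2=\sum a_i|\eta_i|^2-2\operatorname{Re}s-S.\qquad∎$$

**Lemma 4.** *Let $\omega$ be as in Theorem 1(i). For small $\delta$ and $\varepsilon$, every $m\in\mathcal C$ and every $T\le\infty$, the solution of (10) satisfies $\sup_y\|u(\cdot,y)\|_2+\|\xi\|_2\le C\varepsilon$.*

*Proof.* Fix a finite $T$, and put $N=\|h\|_2+\|\xi\|_2$ and $\mathcal E=\varepsilon+\delta N+N^2$. The values of $h,h',\xi,\xi'$ at $0$ are $O(\varepsilon)$. So the chain rule and (14) give

$$\|n\|_2+\|n_0\|_2\le C(\varepsilon+N)N\le C\mathcal E,\qquad\|g\|_2\le C(N+\mathcal E).$$

*Step 1: the traces.* Write the transport equations as

$$\partial_yu_i+\tau_i\partial_tu_i=f_i:=(\tau_i-m_i)\partial_tu_i .$$

By (15), $\sup_y\|f(\cdot,y)\|\le C\mathcal E$. Extend all functions of time by zero to $t<0$, and integrate along straight lines:

$$
\begin{aligned}
h_i(t)&=(\mathbf Kh+\mathbf b\xi)_i(t-\tau_i)+r_i(t),\qquad\dot\xi=\boldsymbol\ell h+n_0\qquad(t>0),\\
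r_i(t)&=u_i^0(1-t/\tau_i)\mathbf 1_{t<\tau_i}+n_i(t-\tau_i)+\int_0^1f_i\big(t-\tau_i(1-y),y\big)\,dy .
\end{aligned}\tag{21}
$$

Thus $\|r\|\le C\mathcal E$. Regard the first line as a linear delay system with given inputs $r,n_0$, set to zero after $T$. Its Laplace transform is

$$
D(s)\begin{pmatrix}\hat h\\ \hat\xi\end{pmatrix}=\begin{pmatrix}\hat r\\ \xi^0+\hat n_0\end{pmatrix}.\tag{22}
$$

On $\operatorname{Re}s\ge-\omega$, the matrix $P=(I-\mathbf E\mathbf K)^{-1}$ is bounded, by (20). The function $\chi=s-\boldsymbol\ell P\mathbf E\mathbf b=\Delta\det P$ has no zero there, and $\chi-s$ is bounded. Hence $|\chi|\ge c(1+|s|)$ for some $c>0$. The solution of (22),

$$\hat\xi=(\xi^0+\hat n_0+\boldsymbol\ell P\hat r)/\chi,\qquad\hat h=P(\hat r+\mathbf E\mathbf b\,\hat\xi),$$

therefore has norm at most $C\mathcal E$ in the Hardy space of the half-plane $\operatorname{Re}s>-\omega$.

By the Paley–Wiener theorem, the Laplace transform is, up to a constant factor, an isometry of $L^2((0,\infty),e^{2\omega t}dt)$ onto that space. Inverting it gives a solution of the delay system. This solution equals $(h,\xi)$ on $(0,T)$, because the system is uniquely solvable by steps. Thus $\|h\|+\|\xi\|\le C\mathcal E$.

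*Step 2: their derivatives.* Let $k=1$, and then $k=2$. The equation for $\xi$ gives

$$\|\xi^{(k)}\|\le C\|h^{(k-1)}\|+C\mathcal E\le C\mathcal E .$$

By (15), (12) and (20),

$$\|h^{(k)}\|\le\|\mathbf E(-\omega)g^{(k)}\|+C\mathcal E\le q\|h^{(k)}\|+C\mathcal E,$$

so $\|h^{(k)}\|\le C\mathcal E$.

We have shown that $N\le C(\varepsilon+\delta N+N^2)$. Now $N$ is continuous in $T$ and tends to $0$ as $T\to0$. For small $\delta$ and $\varepsilon$, it follows that $N\le C\varepsilon$ for all $T$. Then $\|g\|_2\le C\varepsilon$, and (15) finishes the proof. ∎

**Proof of Theorem 1.** Fix $\delta$ as in Lemma 4, and then take $\varepsilon$ small. The set $\mathcal C$ contains $\tau+(m^0-\tau)e^{-2\omega t}$. It is complete for $|\cdot|_\mu$ with $T=\infty$, by weak lower semicontinuity of $\|\cdot\|_2$.

For $m\in\mathcal C$, let $\Gamma(m)$ be the right side of (11), evaluated on the solution of (10). By Lemma 4 and (14), $|u|+|u_t|+|\xi|+|\dot\xi|\le C\varepsilon$. So the cut-offs are inactive, and the chain rule gives

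$$\sup_y\|\Gamma(m)(\cdot,y)-\tau\|_2\le C\varepsilon\le\delta .$$

Thus $\Gamma$ maps $\mathcal C$ into itself. By (18), its Lipschitz constant is at most $C\varepsilon<1$.

The fixed point of $\Gamma$ gives a global solution of (10)–(11). By (11), $m\in C^1$ and $|m_y|\le C\varepsilon$. So Lemma 1, Lemma 4 and (14) show that $u$ is continuous into $H^2$ and

$$\|u(t,\cdot)\|_{H^2}+|\xi(t)|\le C\varepsilon e^{-\omega t}.$$

Any other solution in the class of Definition 1 is $C^1$ on each side of the shock, by the equations. It solves (10)–(11) as long as it stays near the steady state. On such a time interval, (11) and (18) give $|\tilde m-m|_\mu\le C\varepsilon|\tilde m-m|_\mu$, so the two solutions coincide there. Ours remains $O(\varepsilon)$, so by continuity they coincide on all of $[0,T]$. This proves (i).

Part (ii) follows from Lemma 3 and the fact that (7) implies $S/2>\gamma Y/6$. ∎

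**Remark 2** (Existence of the gains). The outer matrices in (6) are invertible, so every pair $(K,b)$ comes from a linear $G$. Both $L_1$ and $L_3$ are negative; suppose also $L_2\ne0$. For $K=0$, the identity $L_i^2=a_id_i$ reduces (8) to

$$2AYa_ie^{\gamma\tau_i}<\gamma^2,\qquad i=1,2,3.\tag{23}$$

As in [7, Remark 2], consider the lower endpoints of (7). There the left side equals $\frac29Y(3-Y)\gamma^2\le\gamma^2/2$. So for every $\gamma>0$, slightly larger $a_i$ satisfy both (7) and (8).

## V. LIMITS ON THE DECAY RATE AND A COUNTEREXAMPLE

**Proof of Theorem 2.** Suppose that $\Delta(s)=0$ with $\operatorname{Re}s>-\omega$. Take the compatible data $\xi^0=0$ and $u^0=\varepsilon\phi$, where $\phi\in C_c^\infty((0,1);\mathbb R^4)$.

By stability, $u$, its first derivatives and $\xi$ are $O(\varepsilon e^{-\omega t})$. Hence $f,n,n_0=O(\varepsilon^2e^{-2\omega t})$. The Laplace transform of (21) converges at $s$, and the right side of (22) equals $\varepsilon(\psi,0)+O(\varepsilon^2)$, where

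$$\psi_i=\int_0^{\tau_i}e^{-st}\phi_i(1-t/\tau_i)\,dt .$$

Let $(c,c_0)\neq0$ be a left null vector of $D(s)$. Since $\boldsymbol\ell\ne0$, we have $c\ne0$. Multiplying (22) by this vector and letting $\varepsilon\to0$ gives $c\psi=0$ for every $\phi$, which is impossible. This proves the first assertion.

For the second we use a Gauss–Lucas property. Differentiating a stable quasi-polynomial to obtain necessary conditions is a known device; see [11].

*Claim.* Let $F=\sum_j\pi_j(s)e^{\sigma_js}$ be a nonconstant finite sum, with nonzero polynomials $\pi_j$ and $0\le\sigma_0<\sigma_1<\cdots$. If $F$ has no zero in $\operatorname{Re}s>-\omega$, then neither has $F'$.

Indeed, $F$ has order at most one. By Hadamard's factorization theorem, its zeros $s_k$ satisfy $\sum|s_k|^{-3/2}<\infty$, and

$$\frac{F'}F(s)=\frac{F'}F(-\nu)+\sum_k\Big(\frac1{s-s_k}+\frac1{\nu+s_k}\Big).$$

Let $\nu\to+\infty$, so that the first term on the right tends to $\sigma_0$. At a large zero, the identity $\pi_0(s_k)=-\sum_{j\ge1}\pi_j(s_k)e^{(\sigma_j-\sigma_0)s_k}$ forces $|\operatorname{Re}s_k|\le C\ln|s_k|$. The real part of $1/(\nu+s_k)$ is negative only when $\operatorname{Re}s_k<-\nu$, and it is then $O(|s_k|^{-3/2})$. So the sum of these negative parts tends to $0$. For $\operatorname{Re}s>-\omega$ we obtain

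$$\operatorname{Re}\frac{F'}F(s)\ge\sigma_0+\sum_k\operatorname{Re}\frac1{s-s_k}.$$

The right side is positive unless $\sigma_0=0$ and $F$ has no zeros. In that case $F'/F\equiv0$, which is excluded. The claim follows.

Expanding (13) by rows gives

$$\Delta(s)=s+\sum_{\mathcal I}(\alpha_{\mathcal I}s+\beta_{\mathcal I})e^{-s\tau_{\mathcal I}},\qquad\tau_{\mathcal I}=\sum_{i\in\mathcal I}\tau_i,$$

where $\mathcal I$ runs over the 15 nonempty subsets of $\{1,2,3,4\}$. Apply each operator $\partial_s+\tau_{\mathcal I}=e^{-s\tau_{\mathcal I}}\partial_s\,e^{s\tau_{\mathcal I}}$ twice, in decreasing order of $\tau_{\mathcal I}$. Each pair removes the corresponding exponential term. By the claim, no zero appears in $\operatorname{Re}s>-\omega$. What remains is a positive multiple of $s+2\sum1/\tau_{\mathcal I}$. Hence $\omega\le2\sum1/\tau_{\mathcal I}\le30/\min_i\tau_i$. ∎

**Counterexample to the rate $\gamma/4$.** Take

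$$p(\rho)=\rho,\quad L=4,\quad x_s^*=2,\quad(\rho_f^*,z_f^*)=(1,3),\quad(\rho_c^*,z_c^*)=(2,6).$$

Then $\tau=(2,1,2,2)$ and $\ell=-(\frac13,\frac14,\frac13)$. Choose $\gamma=4$, $K=0$, and any $b$ satisfying (7). We have $A<\gamma$, $a_ie^{\gamma\tau_i}<\gamma/2$ and $Y<1$. So (23), and hence (8), holds, and the rate asserted in [7] is $1$.

However, (7) gives $S<0.026$, and $\Delta(s)=s+\sum a_ie^{-s\tau_i}$. Thus

$$\Delta(0)>0,\qquad\Delta(-0.03)<-0.03+0.026\,e^{0.06}<0 .$$

By Theorem 2, every valid decay rate is below $0.03$. The reason is that (7) makes the gain on the shock position exponentially small in $\gamma$, so the shock returns slowly.

The gap in [7] lies between its equations (55) and (56). There $-\frac\mu2V_1-\mu V_4$ is bounded by $-\frac\gamma2(V_1+V_4)$, although $V_4$ can be negative.

## VI. CONCLUSIONS

For a $C^3$ pressure and a non-reflecting outlet, the corrected gain conditions of [7] imply local exponential stability in $H^2$. One estimate on the boundary traces and one contraction prove this together with well-posedness, and the interval conditions (7) can be weakened to sign conditions. The rate is at least $\min\{\gamma/4,S/2\}$. Apart from a borderline case, the zeros of $\Delta$ decide whether $\gamma/4$ is reached. No choice of $G$ makes the rate arbitrarily large.
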